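\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\Span}{span}

\title{Which operators are coordinate friendly?\\ Characterization, optimal algorithms and applications}
\author{Claude}
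\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordinate update methods are attractive when changing one of $m$ coordinates costs about $1/m$ of a full update. Peng, Wu, Xu, Yan and Yin called operators with this property \emph{coordinate friendly} and gave sufficient conditions for it. This paper gives matching necessary and sufficient conditions.

We attach to every tame analytic operator a number, its \emph{width}, which measures how many parameters govern the effect of one random set of coordinates on another. Up to a factor $O(\log m)$, the width determines the least number of memory accesses per random coordinate update, whatever is precomputed or maintained.

For compositions of generic sparse or dense matrices that alternate with the logistic function, we find the optimal number of arithmetic operations up to an absolute constant. An epoch costs $\Theta(m+\sum_e\min\{\alpha_e,\beta_e\})$, where the matrix entry $e$ is reached by $\alpha_e$ inputs and reaches $\beta_e$ outputs. Consequently, a single composition rule produces every coordinate friendly operator of this kind. A similar formula for gradients shows that reverse-mode differentiation cannot help coordinate descent on this class. We also treat consecutive linear maps, and we obtain nearly tight bounds for convolution and for projection onto the semidefinite cone.
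\end{abstract}

\section{Introduction}

Coordinate update methods solve a fixed-point problem $x=\cT x$ in $\RR^m$ by changing one variable at a time:
\begin{equation}\label{eq:cu}
x^t_i=x^{t-1}_i-\eta_t\,(x^{t-1}-\cT x^{t-1})_i,\qquad i=i_t .
\end{equation}
Their running time is the number of updates times the cost of one update. The first factor has a mature theory of upper and lower bounds. This paper develops such a theory for the second.

Peng, Wu, Xu, Yan and Yin \cite{PWXYY} call $\cT$ \textbf{coordinate friendly (CF)} if one update costs $O(1/m)$ times as much as an evaluation of $\cT$. They showed that many operators are CF, usually because some intermediate quantity can be stored and cheaply refreshed, and they gave rules under which a composition is CF. These are sufficient conditions. When none applies, one cannot tell whether a better implementation remains to be found.

For example, let $\sigma(s)=e^s/(1+e^s)$ act entrywise, and let $W_1,W_2,W_3$ be dense $m\times m$ matrices. The operator $W_2\sigma(W_1x)$ is CF, because $W_1x$ can be refreshed in $O(m)$ operations. No rule applies to $W_3\sigma(W_2\sigma(W_1x))$. We will prove that one coordinate update of this operator needs $\Omega(m^2)$ operations, as many as a full update, no matter what is stored.

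The general answer depends on one invariant. Choose random sets $I$ and $J$ of $k$ coordinates each, freeze the variables outside $I$, and consider the map $x_I\mapsto(\cT x)_J$. As the frozen variables and the problem data vary, these maps form a family whose expected dimension we denote by $r_k$. We show that the optimal number of memory accesses per update is
\[
1+\sup_{k\ge1}\frac{r_k}{k},\qquad\text{up to a factor }O(\log m).
\]
Roughly, an operator is CF exactly when a fraction $k/m$ of its coordinates involves at most a fraction $k/m$ of its parameters. For the composite operators of \S\ref{sec:comp}, the same invariant also determines the number of arithmetic operations.

After a review of earlier work in \S\ref{sec:lit}, we define the cost model and state the characterization in \S\ref{sec:single}. Composite operators are treated in \S\ref{sec:comp} and applications in \S\ref{sec:app}. The longer proofs are in the appendices. Throughout, $m\ge2$, $[m]=\{1,\dots,m\}$, and $C$ and the constants in $O,\Omega,\Theta$ are absolute.

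\subsection{Coordinate Update Frameworks and Their Cost}\label{sec:lit}

Given indices $i_1,\dots,i_K$, an implementation of \eqref{eq:cu} first preprocesses the data and the starting point $x^0$. In step $t=1,\dots,K$, it then
\begin{enumerate}
\item returns the \emph{answer} $(\cT x^{t-1})_{i_t}$;
\item receives an \emph{increment} $\delta_t\in\RR$, which defines $x^t=x^{t-1}+\delta_te_{i_t}$.
\end{enumerate}
Under the \emph{random} rule the indices are independent and uniform on $[m]$. An \emph{epoch} consists of $m$ steps.

The formal definition in \cite{PWXYY} uses the increment given by $\eta_t=1$. We allow any increment, as happens when step sizes are chosen at run time. Some convention of this kind is unavoidable when preprocessing is free, since otherwise the whole trajectory could be stored in advance.

\textbf{Optimization literature.} The number of updates is analyzed in \cite{Nes,LS,FR} for the random rule, in \cite{SY} for the cyclic rule, and in \cite{LiSun} for random permutations. The cost of an update has been handled by exhibiting favorable structures, chiefly functions of $Ax$ and sums of sparsely supported terms \cite{FR,Nutini}. A systematic catalogue is given in \cite{PWXYY,Primer}. For Fourier matrices, Goldstein \cite{Gold} performs a whole cyclic sweep in $O(m\log m)$ operations. We know of no converse to these results in this literature.

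\textbf{Dynamic-algorithm literature.} The closest earlier work concerns the dynamic evaluation of algebraic functions. Reif and Tate \cite{RT} gave algorithms for several problems. Frandsen, Hansen and Miltersen \cite{FHM} proved lower bounds for particular ones, including $\Omega(\sqrt m)$ for convolution when both arguments change and the requests are adversarial. For database queries, a dichotomy conditional on hardness conjectures appears in \cite{BKS}. Our bounds are unconditional and amortized, they hold for the random rule, and they are tight or nearly tight for every operator in the classes considered.

Several of our tools have a history. Lemma~\ref{lem:window} is a dimension count in the tradition of subfunction counting \cite{Nech}, rank bounds for smooth communication \cite{Abel}, transcendence degree bounds \cite[Ch.~5]{BCS}, and the incompressibility argument of \cite{FHM}. Binary trees over time are used for algorithms in \cite{Epp} and for lower bounds in \cite{PD}. The choice between pushing changes and pulling values is familiar from databases \cite{Silb,MD}. Lemma~\ref{lem:ident} is an infinitesimal relative of the identifiability theorems for neural networks in \cite{Fef,VB}.

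\subsection{Contributions of This Paper}

Theorem~\ref{thm:width} characterizes the cost in memory accesses, within a factor $O(\log m)$, for all tame analytic operators. Theorems~\ref{thm:alt} and~\ref{thm:grad} give the optimal operation count, within a constant factor, for every sparsity pattern of an alternating composition and for the corresponding gradients. They also identify the quantity that should be maintained. Theorem~\ref{thm:lin} allows consecutive linear maps and arbitrary index sequences. Table~\ref{tab} lists some consequences.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Operator & Full update divided by $m$ & Random coordinate update\\
\midrule
$A^\top\sigma(Ax+b)$, any sparsity pattern & $O(1+\nnz(A)/m)$ & $\Theta(1+\nnz(A)/m)$\\
$W_3\sigma(W_2\sigma(W_1x))$, dense & $O(m)$ & $\Theta(m^2)$\\
gradient with two dense hidden layers & $O(m)$ & $\Theta(m^2)$\\
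convolution & $O(\log m)$ & $\Omega(\sqrt m)$, $O(\sqrt{m\log m})$\\
$n\times n$ semidefinite projection & $O(1)$ & $\Omega(n)$, $O(n\log n)$\\
\bottomrule
\end{tabular}
\caption{Optimal costs. The last row counts memory accesses, and the others count operations.}\label{tab}
\end{table}

The results have three limits. The upper bound of Theorem~\ref{thm:width} counts memory accesses and not arithmetic. The lower bounds hold for almost all data, so they say nothing about one prescribed matrix. Except in Proposition~\ref{prop:inexact}, answers are required to be exact.

\section{Coordinate Friendly Operators and Their Width}\label{sec:single}

\subsection{Notation}

An operator depends on a variable $x\in\RR^m$ and on data $\theta\in\RR^q$, such as matrix entries. We call $p=(x,\theta)$ the \emph{state} and write $\cT_j(p)$ for $(\cT x)_j$. The state ranges over an open box $\mathcal P$, possibly all of $\RR^{m+q}$, and increments must keep it there. The state after step $t$ is $p^t$. Unless marked otherwise, $\nabla$ is the gradient with respect to the whole state. For $I\subseteq[m]$, the space $\RR^I$ consists of the displacements of the state that change only $x_I$.

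A set or map is \emph{tame} if it is definable over the real field with exponentiation; see Appendix~\ref{app:tame}. Arithmetic, $\exp$, $\log$, sorting, eigenvalues and proximal maps of tame convex functions are all tame.

\begin{assumption}\label{as}
$\cT$ is tame and real analytic on $\mathcal P$.
\end{assumption}

This assumption is in force throughout. A piecewise analytic operator can be restricted to a box inside one piece, and it inherits the lower bounds of the restriction.

\begin{definition}[implementation]
An \emph{implementation} for $i_1,\dots,i_K$ is a finite tree of instructions that act on real memory cells and carry out the steps in \S\ref{sec:lit}. Initially the memory holds $p^0$, and $\delta_t$ is placed in a cell at the end of step $t$.

An \emph{instruction} reads some cells, applies a tame map, writes the results to some cells, and may branch on a tame test of the numbers it has read. Its \emph{cost} is the number of cells read and written. Returning an answer reads one cell. Instructions executed before step~1 are free. An implementation is \emph{basic} if every other instruction is an arithmetic operation, a comparison, a copy, an evaluation of $\exp$, or the return of an answer.
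\end{definition}

The program may depend on the entire index sequence. It may store any finite amount of information, and what it stores may depend on the history of the iteration.

\begin{definition}[cost per update]
For each index sequence, take the least worst-case cost of an implementation. Average it under the random rule and divide by $K$. The upper limit as $K\to\infty$ is $\fC(\cT)$. The same quantity for basic implementations is $\fM(\cT)$.
\end{definition}

Thus $\fC$ counts memory accesses, $\fM$ is the usual operation count up to a factor of three, and $1\le\fC\le\fM$.

\subsection{Single Operators}

We motivate the invariant with linear maps.

\begin{example}[linear maps I]\label{ex:lin}
Let $\cT x=Q(\theta)x$. Suppose that the coordinates in $I$ are about to change, and that the answers for the indices in $J$ will be needed afterwards. The increments are not yet known, so the numbers fetched from memory must determine the block $Q_{J,I}$. If $I$ and $J$ have $k$ elements, this block has $k^2$ free parameters when $Q$ is a general matrix. It has at most $2k$ when $Q_{ji}=1/(a_j-b_i)$ is a Cauchy matrix.
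\end{example}

For a nonlinear operator, the block is replaced by the map $d\mapsto(\cT_j(p+d))_{j\in J}$ on $\RR^I$. We count its parameters by differentiating in $p$.

\begin{definition}[rank and width]
For $I,J\subseteq[m]$, let
\[
V_p(I,J):=\Span\{\nabla\cT_j(p+d):\ j\in J,\ d\in\RR^I,\ p+d\in\mathcal P\},
\qquad r(I,J):=\max_{p}\dim V_p(I,J).
\]
Let $r_*:=r([m],[m])$. Let $r_k:=\EE\,r(I,J)$, where $I$ and $J$ are independent and each is the set of values of $k$ independent uniform indices. The \emph{width} of $\cT$ is
\[
\omega:=\sup_{k\ge1}\ r_k/k .
\]
\end{definition}

An analytic function on a box vanishes if and only if its Taylor coefficients at one point vanish. Hence $V_p(I,J)$ is also spanned by the gradients at $p$ of the partial derivatives of $\cT_j$, $j\in J$, with respect to $x_I$, of all orders including zero. These are analytic vector fields. Therefore the dimension of $V_p(I,J)$, and of any sum of such spaces, is maximal on an open dense set of states.

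A \emph{window} $W$ is an interval of steps of even length, with halves $W^-$ and $W^+$. We write $I_W$ and $J_W$ for the sets of indices used in $W^-$ and $W^+$. An interval is \emph{dyadic} if it has the form $\{a2^l+1,\dots,(a+1)2^l\}$.

\begin{lemma}\label{lem:window}
For every index sequence and every family of disjoint windows, every implementation costs at least $\sum_W r(I_W,J_W)$ on almost every input $(p^0,\delta)$.
\end{lemma}

Our first theorem says that, up to a logarithm, there is no other obstruction.

\begin{thm}[characterization]\label{thm:width}
Under Assumption~\ref{as},
\[
\tfrac12\,\omega\ \le\ \fC(\cT)\ \le\ C\,(1+\omega)\log m .
\]
\end{thm}

The upper bound is attained by the same scheme for all operators. It draws the indices $O(m\log m)$ steps ahead. For each dyadic interval that contains the current step, it keeps a short description of how the answers in that interval depend on the updates made in it.

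\begin{corollary}\label{cor:cf}
With the data preprocessed free of charge, a full update costs $\Theta(m+r_*)$ memory accesses. In this measure, the condition
\[
r_k=O\Big(\frac km\,(m+r_*)\Big)\qquad\text{for all }k\ge1
\]
is necessary for $\cT$ to be CF under the random rule, and it is sufficient up to a factor $O(\log m)$.
\end{corollary}

These three statements are proved in Appendix~\ref{app:width}.

\begin{example}[linear maps II]\label{ex:lin2}
In Example~\ref{ex:lin}, the space $V_p(I,J)$ is spanned by the gradients of $(Qx)_j$ and $Q_{ji}$ for $j\in J$ and $i\in I$. So $r(I,J)$ lies between $a$ and $a+|J|$, where $a$ is the maximal rank of the Jacobian of $\theta\mapsto Q_{J,I}$. General matrices have width $\Theta(m)$. Cauchy matrices have width at most $3$. Circulant matrices have $O(m)$ parameters, as Cauchy matrices do, but their width is $\Theta(\sqrt m)$; see \S\ref{sec:img}.
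\end{example}

\subsection{Inexact Updates}

For implementations that do not branch, the lower bound survives small errors. The argument is the one used for nonlinear widths in \cite{DHM}.

\begin{proposition}\label{prop:inexact}
There is $\epsilon>0$, depending only on $\cT$, such that Lemma~\ref{lem:window} also holds for implementations that do not branch, use continuous maps (tame or not), and return answers with error at most $\epsilon$.
\end{proposition}

\begin{proof}
Let $r=r(I_W,J_W)\ge1$. Choose $r$ functions $p\mapsto\cT_{j_l}(p+d_l)$, with $j_l\in J_W$ and $d_l\in\RR^{I_W}$, whose gradients are independent at some point. By the inverse function theorem, there are $\eta>0$, $y^0\in\RR^r$ and a continuous map $y\mapsto p(y)$ on $[-\eta,\eta]^r$ along which these functions take the values $y^0+y$.

Start from $p(y)$ and use zero increments before $W$. Suppose that fewer than $r$ previously stored numbers are read during $W$. By the Borsuk--Ulam theorem, they agree for some boundary points $y$ and $-y$ of the cube. Pick $l$ with $|y_l|=\eta$. Supply the displacement $d_l$ during $W^-$ and zero increments during $W^+$. The two runs return the same answer for $j_l$, although the true values differ by $2\eta$. There are finitely many pairs $(I,J)$, so we can take $\epsilon$ smaller than all the corresponding $\eta$.
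\end{proof}

\section{Composite Coordinate Friendly Operators}\label{sec:comp}

Splitting methods build operators from matrices and separable maps by addition and composition. This section finds the optimal number of operations for operators of that form.

\begin{definition}[network]
A \emph{network} is a directed acyclic graph with edge set $E$ and no parallel edges. It has $m$ \emph{inputs}, which have no incoming edges, and $m$ \emph{outputs}, which have no outgoing edges. Every other node is \emph{hidden}, lies on a path from an input to an output, and is labeled \emph{linear} or \emph{logistic}. Input $i$ has the value $z_i=x_i$. Every other node $v$ computes
\[
s_v=b_v+\sum_{(u,v)\in E}w_{uv}z_u,\qquad
z_v=\begin{cases}\sigma(s_v),&v\text{ logistic},\\ s_v,&\text{otherwise}.\end{cases}
\]
The outputs form $\cT x$. The data are the weights $w$ and the biases $b$, although any of the biases may instead be fixed. The network is \emph{alternating} if all hidden nodes are logistic.
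\end{definition}

Evaluating a network takes $\Theta(m+|E|)$ operations. We say that $u$ \emph{leads to} $v$ if there is a path from $u$ to $v$, possibly of length zero. The algorithms in Theorems~\ref{thm:alt} and~\ref{thm:grad} work with other scalar maps in place of $\sigma$. The lower bounds thus show that no rule based on sparsity patterns can improve on them.

\subsection{Combinations of Linear and Separable Maps}

For an edge $e=(u,v)$, let $\alpha_e$ be the number of inputs that lead to $u$, and let $\beta_e$ be the number of outputs to which $v$ leads. Keeping the term $w_{uv}z_u$ up to date takes $\alpha_e$ multiplications per epoch on average. Computing it on demand takes $\beta_e$. The next theorem shows that nothing beats the better of these two options, chosen edge by edge.

\begin{thm}[alternating networks]\label{thm:alt}
For every alternating network,
\[
\frac1{11m}\sum_{e\in E}\min\{\alpha_e,\beta_e\}\ \le\ \fC(\cT)\ \le\ \fM(\cT)\ \le\ C\Big(1+\frac1m\sum_{e\in E}\min\{\alpha_e,\beta_e\}\Big).
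\]
\end{thm}

\begin{proof}
The lower bound is proved in Appendix~\ref{app:net}. For the upper bound, call $e$ a \emph{push} edge if $\alpha_e\le\beta_e$, and a \emph{pull} edge otherwise. Along a path, $\alpha_e$ does not decrease and $\beta_e$ does not increase. So every edge that precedes a push edge is a push edge. We maintain $x$ and, for every node $v$ that is not an input,
\begin{equation}\label{eq:M}
\cM_v(x):=b_v+\sum_{(u,v)\text{ push}}w_{uv}z_u .
\end{equation}
If no pull edge enters $v$, then $\cM_v=s_v$, and we store $z_v$ as well.

To return $(\cT x)_i$, traverse in topological order the pull edges that lead to output $i$, using $s_v=\cM_v+\sum_{(u,v)\text{ pull}}w_{uv}z_u$. After $x_i$ changes, traverse in topological order the push edges to which input $i$ leads, and add $w_{uv}$ times the change of $z_u$ to $\cM_v$. Each traversed edge costs $O(1)$. A pull edge is traversed for $\beta_e$ values of $i$, and a push edge for $\alpha_e$ values. Averaging over $i$ gives the bound.
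\end{proof}

This algorithm does not look ahead, and its maintained quantity is a function of $x$, as in \cite{PWXYY}.

\begin{corollary}\label{cor:rule}
A family of alternating networks is CF under the random rule, in the sense that $\fM(\cT)=O((m+|E|)/m)$, if and only if
\[
\sum_{e\in E}\min\{\alpha_e,\beta_e\}=O(m+|E|).
\]
In that case $\cT=\cT_1\circ\cT_2$ with $\cT_2x=(x,\cM(x))$. On average over $i$, it takes $O((m+|E|)/m)$ operations to refresh $\cT_2x$ after a change of $x_i$ and to evaluate coordinate $i$ of $\cT_1$.
\end{corollary}

This factorization is the averaged form of the rule ``Type-I composed with Type-II'' in \cite[Table~2, Case~7]{PWXYY}. For alternating networks, that rule is therefore necessary as well as sufficient.

\begin{example}[layers]
Take $d\ge2$ dense $m\times m$ matrices separated by $\sigma$. Edges of the first layer have $\alpha_e=1$, edges of the last have $\beta_e=1$, and all others have $\alpha_e=\beta_e=m$. Hence $\fM=\Theta(m+(d-2)m^2)$, and the operator is CF only for $d=2$. Even a small middle layer is harmful. Three dense layers between spaces of dimensions $m,n,n,m$, with $n\le m$, have a full cost of $O(mn)$, while $\fM=\Theta(n^2)$.
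\end{example}

\begin{remark}[shared weights]\label{rem:shared}
A matrix often occurs several times in one operator, for instance as $A$ and $A^\top$. Suppose that each weight parameter labels at most $\nu$ edges, and that edges leaving the same node carry different parameters. Biases may be shared freely. Then Theorem~\ref{thm:alt} holds with its lower bound divided by $\nu$. This is also proved in Appendix~\ref{app:net}.
\end{remark}

\subsection{Gradient Maps}

Now consider an alternating network with a single output $f(x)$. Reverse-mode differentiation computes $\nabla_xf$ in $O(m+|E|)$ operations \cite{BS,GW}. Coordinate descent enjoys no such saving.

\begin{thm}[gradients]\label{thm:grad}
For $\cT=\nabla_xf$, both $\fC(\cT)$ and $\fM(\cT)$ are
\[
\Theta\Big(1+\frac1m\sum_{e\in E}\alpha_e\Big).
\]
\end{thm}

\begin{proof}
Maintain the values of all nodes. Forward-mode differentiation computes $\partial f/\partial x_i$ by traversing the edges to which input $i$ leads. A second traversal of those edges refreshes the values after $x_i$ changes. This proves the upper bound. The lower bound is proved in Appendix~\ref{app:net}.
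\end{proof}

Thus $\nabla_xf$ is CF if and only if $\sum_e\alpha_e=O(m+|E|)$. Convexity does not change this. For data in a bounded box the Hessian of $f$ is bounded, so $f+\frac\lambda2\|x\|^2$ is smooth and strongly convex for large $\lambda$. The added term changes the cost of an update by $O(1)$.

\subsection{Consecutive Linear Maps}

The formula in Theorem~\ref{thm:alt} fails when there are linear hidden nodes, because matrices can be multiplied in advance. The width still gives the right operation count.

Call a path \emph{linear} if it starts at an input or logistic node, ends at a logistic node or output, and has at least one edge and only linear interior nodes. Let $h$ be the largest number of edges on a linear path. Let $A_{vu}(w)$ be the sum, over the linear paths from $u$ to $v$, of the product of their weights. For each logistic node or output $v$, we then have
\[
s_v=\tilde b_v+\sum_uA_{vu}z_u,
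\]
where $\tilde b_v$ depends only on the data.

Given $I$ and $J$, call a node \emph{live} if it lies on a path from an input in $I$ to an output in $J$. Let $A^{I,J}$ be the submatrix of $A$ on the live rows and columns, and let $a(I,J)$ be the maximal rank of the Jacobian of $w\mapsto A^{I,J}(w)$. Ranks of this kind appear in automatic differentiation in the study of Jacobian scarcity \cite{GW}.

\begin{lemma}\label{lem:ident}
If the weights at the state $p$ are algebraically independent over $\QQ$, then $\nabla A_{vu}\in V_p(I,J)$ for every entry $A_{vu}$ of $A^{I,J}$. In particular, $a(I,J)\le r(I,J)$.
\end{lemma}

The proof is in Appendix~\ref{app:net}. The next lemma turns a small rank into a short program.

\begin{lemma}\label{lem:sparse}
For all weights $w$ there are weights $w'$ with $A^{I,J}(w')=A^{I,J}(w)$ that are nonzero on at most $h\,a(I,J)$ edges, all between live nodes.
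\end{lemma}

\begin{proof}
A path between live nodes contains only live nodes, so we may first set all other weights to zero. Define the \emph{level} of an edge as the latest position at which it occurs on a linear path. Levels lie in $[h]$ and increase strictly along every linear path. Hence $A^{I,J}$ is an affine function of the weights on any one level.

Suppose that some level has more than $a(I,J)$ nonzero weights. The corresponding columns of the Jacobian are linearly dependent. Moving these weights along the dependency leaves $A^{I,J}$ unchanged, and we can move until one of them is zero. Repeat while such a level exists.
\end{proof}

\begin{thm}[general networks]\label{thm:lin}
For every network and every index sequence whose length $K\ge2$ is a power of two, there is a basic implementation of cost
\begin{equation}\label{eq:lin}
O\Big(K+h\sum_{W\ \mathrm{dyadic}}r(I_W,J_W)\Big).
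\end{equation}
This is at most $O(h\log K)$ times the cost of any implementation for that sequence. Under the random rule,
\[
\tfrac12\,\omega\ \le\ \fM(\cT)\ \le\ C\,(1+h\,\omega\log m).
\]
\end{thm}

\begin{proof}
During preprocessing, evaluate the network at $x^0$ and compute the weights of Lemma~\ref{lem:sparse} for every dyadic window. Afterwards, keep $x$ up to date and never overwrite an old value. We preserve the following invariant. At the start of a dyadic interval, the memory holds the current $s_v$ and $z_v$ of every logistic node or output $v$ that leads to an output requested in the interval. For an interval of one step, this provides the answer.

The invariant holds for $[K]$, and it passes from a window $W$ to $W^-$ with no work. Consider $W^+$. A node that leads to an output in $J_W$ and is not live for $(I_W,J_W)$ has not changed during $W^-$. For the live logistic nodes and outputs, the changes during $W^-$ satisfy
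\[
\Delta s_v=\sum_{u\text{ live}}A_{vu}(w')\,\Delta z_u .
\]
We compute them by passing differences through the edges with $w'_e\ne0$ in topological order, using $\Delta z_v=\sigma(s_v+\Delta s_v)-z_v$ at logistic nodes. A logistic node or output that no such edge enters is unchanged. This takes $O(h\,a(I_W,J_W))$ operations, and Lemma~\ref{lem:ident} gives \eqref{eq:lin}.

Dyadic windows of equal length are disjoint, and there are $\log_2K$ lengths. The second claim therefore follows from Lemma~\ref{lem:window}.

Under the random rule, the windows of length $2k$ contribute $Kr_k/(2k)\le K\omega/2$ to the expected sum. With $L$ as in \eqref{eq:L} below, the lengths with $k\ge L$ together contribute at most $Kr_*/L\le2K\omega$. There are $O(\log m)$ other lengths. A general $K$ is padded to a power of two. The lower bound comes from Theorem~\ref{thm:width}.
\end{proof}

\begin{remark}
The weights $w'$ depend on the window. For a cyclic order whose period is a power of two, there are $O(m)$ different pairs $(I_W,J_W)$, and their weights are computed once in polynomially many operations. For the random rule, the uncharged preprocessing grows with $K$. In that case Theorem~\ref{thm:lin} shows that the lower bound is nearly tight in the model, but it is not a practical method. Theorems~\ref{thm:alt} and~\ref{thm:grad} do not have this drawback.
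\end{remark}

\section{Applications}\label{sec:app}

\subsection{Machine Learning}

Up to a constant vector, the gradient of the logistic regression loss is $\cG x=A^\top\sigma(Ax+b)$. Every edge of its network has $\min\{\alpha_e,\beta_e\}=1$. By Remark~\ref{rem:shared} with $\nu=2$, we have $\fM=\Theta(1+\nnz(A)/m)$ for every sparsity pattern of $A$. The usual practice of maintaining $Ax$ is therefore optimal.

Extragradient and forward-backward-forward schemes apply the forward operator twice. They contain the pattern $\cG\circ\sigma\circ(D+\cG)$, where $D$ is a diagonal data matrix and $\sigma$ stands in for a separable resolvent. If $A$ is a dense $n\times m$ matrix, the edges of the two middle layers have $\alpha_e=\beta_e=m$. Remark~\ref{rem:shared} with $\nu=4$ gives $\fM=\Theta(nm)$, which is the cost of a full update.

For $f(x)=c^\top\sigma(W_2\sigma(W_1x))$ with dense $m\times m$ matrices, Theorem~\ref{thm:grad} gives $\fM=\Theta(m^2)$. One step of coordinate descent in $x$ costs as much as one step of gradient descent.

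\subsection{Imaging}\label{sec:img}

Let $A$ be convolution with a kernel $\theta$ on a periodic grid of $m$ points. Gradient methods for deblurring apply $A^\top A$. The Douglas--Rachford scheme in \cite[\S5.2.1]{PWXYY} applies $(\Id+\gamma^2A^\top A)^{-1}$ with a fixed $\gamma>0$. The fast Fourier transform (FFT) evaluates each of these in $O(m\log m)$ operations.

\begin{proposition}\label{prop:conv}
Each of $A$, $A^\top A$ and $(\Id+\gamma^2A^\top A)^{-1}$ satisfies
\[
\lfloor\sqrt m\rfloor/8\ \le\ \fC\ \le\ \fM=O(\sqrt{m\log m}).
\]
In particular, none of them is CF.
\end{proposition}

\begin{proof}
Each operator is a convolution with some kernel $g$, and its $(J,I)$ block consists of the values of $g$ on the difference set $J-I$. In the first case $g=\theta$. In the other two, $g$ is even, with Fourier transform $|\hat\theta|^2$ or $1/(1+\gamma^2|\hat\theta|^2)$. On even kernels with $\hat\theta>0$, the map $\theta\mapsto g$ is then a local diffeomorphism. In all three cases, Example~\ref{ex:lin2} gives $r(I,J)\ge|J-I|/2$.

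Take $k=\lfloor\sqrt m\rfloor$. Any two of the $k^2$ differences coincide with probability $1/m$, so
\[
\EE|J-I|\ge k^2-\frac{k^4}{2m}\ge\frac{k^2}{2}.
\]
Hence $\omega\ge k/4$, and Theorem~\ref{thm:width} gives the lower bound.

The upper bound uses the rebuilding technique of \cite{RT}. Apply the FFT once every $\lceil\sqrt{m\log m}\rceil$ steps. In between, correct each answer by the contributions of the increments received since the last transform.
\end{proof}

For $A$, the proof of Proposition~\ref{prop:inexact} applies with $x^0=0$, unit increments, kernel entries in $[-1,1]$, and $\eta=1$. For continuous implementations without branching, the lower bound thus holds for every error below $1$.

The global Lipschitz constant of $A^\top A$ is at most $m$ times its coordinate constant. The standard bounds for accelerated coordinate descent \cite{LS,FR} therefore save at most a factor $O(\sqrt m)$ in epochs over the accelerated gradient method. By Proposition~\ref{prop:conv}, an epoch with independent indices costs as much as $\Omega(\sqrt m/\log m)$ FFTs, which cancels this saving up to a logarithm. The cheap cyclic sweeps of \cite{Gold} have no analogue for the random rule.

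\subsection{Semidefinite Programming}

Projection onto a second-order cone can be maintained at constant cost per update \cite{PWXYY}. Consider instead the projection $\Pi(X)=\frac12\big(X+(X^2)^{1/2}\big)$ of a symmetric $n\times n$ matrix onto the semidefinite cone. The coordinates are the $m=n(n+1)/2$ upper triangular entries. The map $\Pi$ is tame, and it is analytic on the connected open set $\Sigma$ of nonsingular matrices with $\lfloor n/2\rfloor$ negative eigenvalues.

\begin{proposition}
For $n\ge32$, the width of $\Pi$ on any box in $\Sigma$ satisfies $\frac12\lfloor n/32\rfloor\le\omega\le5n$.
\end{proposition}

\begin{proof}
By analyticity and connectedness, the rank $r(I,J)$ on a box equals the maximal rank over $\Sigma$. Near a matrix with simple eigenvalues, write $X=U\Lambda U^\top$ analytically. Then
\[
\Pi(X+H)=U\,\Pi(\Lambda+U^\top HU)\,U^\top .
\]
If $H$ is supported on $I$, the entries in $J$ depend on $X$ only through $\Lambda$ and at most $4k$ rows of $U$. Hence $r_k\le n+4kn$, which gives the upper bound.

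For the lower bound, take $k=\lfloor n/32\rfloor$. Call one of the $2k$ drawn entries \emph{isolated} if it is off the diagonal and shares no row or column index with any other draw. A draw fails to be isolated with probability at most $(2+4(2k-1))/(n+1)\le1/4$. So the numbers $l_1$ and $l_2$ of isolated draws in $I$ and $J$ satisfy $\EE\,l_1l_2\ge k^2/2$. It remains to show that $r(I,J)\ge l_1l_2$.

Let $P$ and $R$ collect the row and column indices of the isolated draws in $I$ and in $J$. For $B\in\RR^{R\times P}$ with $\|B\|<1$, let $X(B)$ equal
\[
\begin{bmatrix}(\Id-B^\top B)^{1/2}&B^\top\\ B&-(\Id-BB^\top)^{1/2}\end{bmatrix}
\]
on $P\cup R$. Complete it with diagonal entries $\pm1$ so that it lies in $\Sigma$. Then $X^2=\Id$, and
\[
\big((X+H)^2\big)^{1/2}=\Id+\tfrac12(XH+HX+H^2)-\tfrac18(XH+HX)^2+O(\|H\|^3).
\]
Let $(a,b)\in I$ and $(c,d)\in J$ be isolated, and put $H=\delta(e_ae_b^\top+e_be_a^\top)$. Products that begin or end with $H$ vanish at $(c,d)$, so only $XH^2X$ contributes there. Thus
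\[
\Pi(X+H)_{cd}=\tfrac12X_{cd}-\tfrac{\delta^2}{16}\,(B_{ca}B_{da}+B_{cb}B_{db})+O(\delta^3).
\]
These $l_1l_2$ second-order coefficients involve disjoint sets of entries of $B$. Their gradients are independent when $B$ has no zero entry.
\end{proof}

An epoch of entry updates therefore needs $\Omega(n^3)$ memory accesses, even when an entire eigendecomposition is charged only $O(n^2)$. On the other hand, Theorem~\ref{thm:width} shows that $O(n\log n)$ accesses per update suffice on such a box, whereas refreshing a stored eigendecomposition touches $n^2$ numbers.

\section{Conclusions}

We have shown that the width of an operator determines, within a logarithmic factor, how many numbers a random coordinate update must touch. For generic compositions of matrices and logistic maps it also governs the operation count. In the alternating case the count has a closed form, and the best quantity to maintain is \eqref{eq:M}. The results confirm that the standard implementation for logistic regression is optimal, and they rule out cheap random updates for deeper dense compositions and for convolution.

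Three questions remain open. The first is whether a finer invariant removes the logarithmic gap in Theorem~\ref{thm:width}. The second is to characterize the cost when future indices are unknown, as under greedy rules. The third concerns piecewise linear operators, for which our lower bounds see one piece at a time and do not charge for locating the active piece.

\appendix

\section{Some Key Facts about Tame Maps}\label{app:tame}

A set is tame if it is defined by a first-order formula built from real constants, $+$, $\times$, $<$ and $\exp$. A map is tame if its graph is. This structure is o-minimal \cite{Wilkie}, so the following facts hold \cite[Chs.~3, 6, 7]{vdD}.
\begin{enumerate}
\item[(T1)] A tame set is a finite disjoint union of tame $C^1$ manifolds, called cells. A cell of dimension $d$ is mapped injectively into $\RR^d$ by a coordinate projection. In particular, a tame set with empty interior has measure zero.
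\item[(T2)] A tame map on an open set is $C^1$ on an open dense subset.
\item[(T3)] For a tame equivalence relation, some tame map sends all points of each class to one member of that class.
\end{enumerate}

\begin{lemma}[summaries]\label{lem:summary}
Let $\Phi(p,\xi)$ be a tame vector-valued map on a product set. Suppose that $p$ ranges over an open set and that $\Phi$ is $C^1$ in $p$. Suppose also that, for every $p$, the vectors $\nabla_p\Phi_j(p,\xi)$ over all $j$ and $\xi$ span a space of dimension at most $d$. Then there is a tame map $\mu$ into $\RR^{d+1}$ such that
\[
\mu(p)=\mu(p')\quad\Longleftrightarrow\quad\Phi(p,\cdot)=\Phi(p',\cdot).
\]
\end{lemma}

\begin{proof}
The right-hand side is a tame equivalence relation. Let $Z$ be the set of representatives given by (T3), and decompose it as in (T1).

Suppose that a cell $N$ has dimension greater than $d$. Choose a point of $N$ at which the differentials of the functions $\Phi_j(\cdot,\xi)|_N$ span a space of the largest dimension $d'\le d$. Choose $d'$ of these functions whose differentials are independent there. Nearby their differentials remain independent, and so they span all the others. Locally, their common level set in $N$ is a manifold of positive dimension on which every $\Phi_j(\cdot,\xi)$ is constant. Then $Z$ contains two equivalent points, a contradiction.

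Hence all cells have dimension at most $d$. Let $\mu(p)$ consist of the number of the cell containing the representative of $p$, followed by the projection of the representative, padded with zeros.
\end{proof}

\section{Proof of the Characterization}\label{app:width}

\subsection{The Lower Bound}

\begin{lemma}\label{lem:sub}
Fix an index sequence and an implementation. Every nonempty open set of inputs $(p^0,\delta)$ contains an open box $O$ with the following property. For each input in $O$ there are subspaces $U_1,\dots,U_K$ of $\RR^{m+q}$ such that $\dim U_t$ is at most the cost of step $t$ and, for every window $W$ with first step $a$,
\begin{equation}\label{eq:contain}
V_{p^{a-1}}(I_W,J_W)\subseteq U_W:=\sum_{t\in W}U_t,\qquad \dim V_{p^{a-1}}(I_W,J_W)=r(I_W,J_W).
\end{equation}
\end{lemma}

\begin{proof}
The program has finitely many paths. By (T1) and (T2), there is an open box of inputs that follow one path and on which every number read is a $C^1$ function of the input. For a window $W$, let $R_W(p^0,\delta)$ list the numbers that are read during $W$ and were stored before $W$. It does not depend on $\delta_t$ for $t\ge a$.

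Shrink the box to a box $O$ on which each Jacobian $D_{p^0}R_W$ has constant rank and the equalities in \eqref{eq:contain} hold. The first is possible because rank is lower semicontinuous. The second is possible because each $p^{a-1}$ is a surjective linear function of the input.

Fix $(p^0,\delta)\in O$. Let $U_t$ be spanned by the gradients, with respect to $p^0$, of the numbers read in step $t$. Take any $v\perp U_W$. Then $v\in\ker D_{p^0}R_W$. By the constant rank theorem, there is a $C^1$ curve through $p^0$ with velocity $v$ along which $R_W(\cdot,\delta)$ is constant.

Let $\delta'$ be any increment sequence allowed by $O$ that agrees with $\delta$ before step $a$. On the fixed path, the answers in $W$ are determined by $R_W$ and the increments in $W$. So, with the increments $\delta'$, these answers are constant along the curve. Differentiating gives
\[
\Big\langle v,\ \nabla\cT_{i_t}\Big(p^{a-1}+\sum_{a\le s<t}\delta'_se_{i_s}\Big)\Big\rangle=0,\qquad t\in W.
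\]
As $\delta'$ varies, the displacement covers an open subset of $\RR^{\{i_a,\dots,i_{t-1}\}}$. By analyticity, the identity holds for every admissible displacement in that space. For $t\in W^+$ the space contains $\RR^{I_W}$. Hence $v\perp V_{p^{a-1}}(I_W,J_W)$, which proves the inclusion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
On $O$, the steps in $W$ cost at least $\dim U_W\ge r(I_W,J_W)$. So the set of inputs that violate the claimed bound has empty interior. It is tame, and hence has measure zero.
\end{proof}

Under the random rule, use $\lfloor K/2k\rfloor$ disjoint windows of length $2k$. The expected cost is at least $\lfloor K/2k\rfloor\,r_k$. Thus $\fC\ge r_k/(2k)$ for every $k$, which is the lower bound of Theorem~\ref{thm:width}.

\subsection{The Upper Bound}

Within an interval of steps, the same indices are both updated and requested, whereas $r_k$ refers to two independent sets. The next lemma decouples the two roles.

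\begin{lemma}\label{lem:dec}
Let $i_1,\dots,i_k$ be independent uniform indices, and put $I_t=\{i_1,\dots,i_{t-1}\}$. Then
\[
\EE\,\max_p\,\dim\sum_{t=1}^kV_p(I_t,\{i_t\})\le2r_k .
\]
\end{lemma}

\begin{proof}
Fix a state $p$ at which all sums of the spaces $V_p(I,J)$ have maximal dimension, and drop it from the notation. Let $I=\{i_1,\dots,i_k\}$, and let $J$ consist of $k$ further independent draws. Since $V(I_t,J)\subseteq V(I,J)$,
\[
\dim\sum_tV(I_t,\{i_t\})\le\dim V(I,J)+\sum_t\big[\dim V(I_t,J\cup\{i_t\})-\dim V(I_t,J)\big].
\]
The first term has expectation $r_k$.

Given $I_t$, let $g(n)$ be the expected dimension of the sum of $n$ independent copies of $V(I_t,\{j\})$, with $j$ uniform. A subspace adds less dimension to a larger sum, so $g$ is concave, and $g(0)=0$. The index $i_t$ is independent of $I_t$ and $J$. The $t$th bracket therefore has conditional expectation $g(k+1)-g(k)\le g(k)/k$. Finally, $\EE\,g(k)\le r_k$ because $I_t\subseteq I$. So the $k$ brackets contribute at most $r_k$.
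\end{proof}

Let $L$ be the least power of two that is at least $m\ln(4m)$. Then $L$ draws miss some index with probability at most $me^{-L/m}\le1/4$. Hence $r_L\ge r_*/2$, and
\begin{equation}\label{eq:L}
r_*\le2\omega L .
\end{equation}

Let $W$ be a dyadic interval of length at most $L$, possibly a single step. Let $\Phi_W(p,\xi)$ be the vector of answers in $W$ when the state at its start is $p$ and step $t$ assigns the value $\xi_t$ to coordinate $i_t$. Let $I_t$ be the set of indices used in $W$ before step $t$. The $p$-gradient of the $t$th answer is a vector of $V_p(I_t,\{i_t\})$ with its entries in $I_t$ set to zero. It therefore lies in $V_p(I_t,\{i_t\})+\RR^{I_t}$. Lemmas~\ref{lem:summary} and~\ref{lem:dec} give a summary $\mu_W(p)$ of $\Phi_W(p,\cdot)$ whose length $d_W$ satisfies
\begin{equation}\label{eq:dW}
\EE\,d_W\le2r_{|W|}+|W|+1\le2(1+\omega)|W| .
\end{equation}
Applying Lemma~\ref{lem:summary} to $\cT$, with $\theta$ in the role of $p$ and $x$ in the role of $\xi$, gives a summary $\mu_*(\theta)$ of the data of length at most $r_*+1$.

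Each of the following quantities is determined by the stated arguments, and its graph is tame. It can thus be computed by one instruction.
\begin{enumerate}
\item The summary of an interval, from $\mu_*(\theta)$ and the value of $x$ at its start.
\item The summary of $W^-$, from the summary of $W$.
\item The summary of $W^+$ at the state reached after $W^-$, from the summary of $W$ and the values $\xi_t$, $t\in W^-$.
\item The answer in a single step, from the summary of that step.
\end{enumerate}

The implementation precomputes $\mu_*(\theta)$. It keeps $x$ and the values $\xi_t$ at a cost of $O(1)$ per step. At the start of each dyadic interval of length $L$ it executes instruction~1, and it then processes the interval recursively with instructions~2--4. The cost for that interval is
\[
O\Big(r_*+m+\sum_W(d_W+|W|)\Big),
\]
where $W$ ranges over its dyadic subintervals. By \eqref{eq:L} and \eqref{eq:dW}, the expectation is $O((1+\omega)L\log m)$. This completes the proof of Theorem~\ref{thm:width}. \qed

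\begin{proof}[Proof of Corollary~\ref{cor:cf}]
One instruction computes $\cT x$ from $x$ and $\mu_*(\theta)$, at cost $O(m+r_*)$. Conversely, a full update returns $m$ numbers. Let $R(\theta)$ list the stored numbers that it reads, other than $x$ and its own intermediate results. As in the proof of Lemma~\ref{lem:sub}, on a suitable open box every vector $(0,v)$ with $v\in\ker DR$ is orthogonal to $V_p([m],[m])$. So $R$ has at least $r_*-m$ entries, and the cost is $\Omega(m+r_*)$. The rest follows from Theorem~\ref{thm:width}.
\end{proof}

\section{Proofs of the Lower Bounds for Composite Operators}\label{app:net}

We use the following theorem of Ax \cite{Ax}. Let $y_1,\dots,y_n$ be analytic functions near a point of $\CC^k$, and suppose that no nontrivial rational linear combination of them is constant. Then the transcendence degree of $\CC(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ over $\CC$ is at least $n$ plus the generic rank of the Jacobian of $(y_1,\dots,y_n)$.

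\subsection{Proof of Lemma~\ref{lem:ident}}

Regard all node values at the state $p+d$ as functions of $d\in\RR^I$. Let $v$ be a live logistic node or output. A node that leads to $v$ is either live or independent of $d$. Hence
\begin{equation}\label{eq:live}
s_v=c_v+\sum_{u\text{ live}}A_{vu}z_u ,
\end{equation}
where $u$ ranges over inputs and logistic nodes, and $c_v$ does not depend on $d$.

For fixed $u$, the nonzero polynomials $A_{vu}$ have integer coefficients, no constant terms, and no monomials in common. Since the weights are algebraically independent,
\begin{equation}\label{eq:gen}
\text{for each $u$, the values of these polynomials and the number $1$ are linearly independent over $\QQ$.}
\end{equation}

\emph{Step 1: the functions $z_u$, for $u$ a live input or logistic node, are algebraically independent over $\CC$.}
Let there be $k$ live inputs, and list the live logistic nodes in topological order as $v_1,v_2,\dots$. The input values $z_i=x_i+d_i$ are algebraically independent. Assume that they remain so together with $z_{v_1},\dots,z_{v_{l-1}}$.

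Suppose that a rational combination $\sum_iq_iz_i+\sum_{j\le l}q'_js_{v_j}$ is constant, where $i$ ranges over the live inputs. Comparing the coefficients of $z_u$ by means of \eqref{eq:live} shows that $\sum_jq'_jA_{v_ju}$ is rational for every live $u$. Each $v_j$ has a live $u$ with $A_{v_ju}\ne0$. So \eqref{eq:gen} forces all $q'_j=0$, and then all $q_i=0$.

Apply Ax's theorem to these $k+l$ functions $z_i$ and $s_{v_j}$, whose Jacobian has rank $k$. Together with their exponentials, they generate a field of transcendence degree at least $2k+l$. By \eqref{eq:live} and $z_v=e^{s_v}/(1+e^{s_v})$, this field is generated by the $2k+l$ functions $z_i$, $e^{z_i}$ and $e^{s_{v_j}}$. These are therefore algebraically independent, which completes the induction.

\emph{Step 2: a perturbation that leaves $s_v$ unchanged leaves its live predecessors unchanged.}
Let a dot denote the derivative with respect to $p$ in a fixed direction $\dot p$. From \eqref{eq:live},
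\begin{equation}\label{eq:dot}
\dot s_v=\dot c_v+\sum_{u\text{ live}}\big(\dot A_{vu}z_u+A_{vu}\dot z_u\big).
\end{equation}
Here $\dot z_u$ is constant in $d$ for an input, and $\dot z_u=z_u(1-z_u)\dot s_u$ for a logistic node. By induction, $\dot s_v$ is a polynomial in the values $z_u$ of the live nodes that precede $v$. By Step~1 we may compare coefficients of such polynomials.

Suppose that $\dot s_v\equiv0$. We claim that $\dot s_u\equiv0$ for every live logistic node $u$ with $A_{vu}\ne0$. Otherwise, take the last $u$ in topological order for which this fails. In \eqref{eq:dot}, the terms $A_{vu'}\dot z_{u'}$ vanish for later logistic nodes $u'$. They do not involve $z_u$ for inputs or earlier nodes. The terms $\dot A_{vu'}z_{u'}$ are linear. The coefficient of $z_u^2$ is therefore $-A_{vu}\dot s_u\not\equiv0$, a contradiction.

It follows that \eqref{eq:dot} is affine in the $z_u$, with coefficients $\dot A_{vu}$, and these must vanish. Repeating the argument, we obtain $\dot A_{v'u}=0$ for all live $u$ and all live $v'$ that lead to $v$.

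\emph{Conclusion.} Let $\dot p\perp V_p(I,J)$. Then $\dot s_v\equiv0$ for every live output $v$. Every live node leads to such an output, so $\dot A_{vu}=0$ for every entry of $A^{I,J}$. This says that $\nabla A_{vu}\in V_p(I,J)$. The Jacobian of $A^{I,J}$ consists of integer polynomials, so it has maximal rank at algebraically independent weights. Hence $a(I,J)\le r(I,J)$. \qed

\subsection{The Lower Bound in Theorem~\ref{thm:alt}}

Different edges are detected by windows of different lengths, and Lemma~\ref{lem:window} applied to one length would lose a logarithm. We show that the contributions of all lengths add up.

Let $K\ge4m$ be a power of two. For each edge $e=(u,v)$, put $\gamma_e=\min\{\alpha_e,\beta_e\}$, and let $k_e$ be the power of two in $[m/\gamma_e,\,2m/\gamma_e)$. Call a dyadic window $W$ of length $2k_e$ \emph{good for $e$} if some input in $I_W$ leads to $u$ and $v$ leads to some output in $J_W$. These two events are independent, and each has probability at least $1-\exp(-1)$. The number $n_e$ of good windows thus satisfies
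\begin{equation}\label{eq:ne}
\EE\,n_e\ge\big(1-\exp(-1)\big)^2\frac K{2k_e}\ge\frac{K\gamma_e}{11m}.
\end{equation}

Fix the index sequence and an implementation. In the box of Lemma~\ref{lem:sub}, choose an input with algebraically independent weights. In an alternating network, $A_{vu}=w_e$. By Lemma~\ref{lem:ident} and \eqref{eq:contain}, we have $\nabla w_e\in U_W$ whenever $W$ is good for $e$. The vectors $\nabla w_e$ are distinct coordinate vectors, and hence are linearly independent.

Sum the identity $\dim U_{W^-}+\dim U_{W^+}=\dim U_W+\dim(U_{W^-}\cap U_{W^+})$ over all dyadic windows. It telescopes to
\begin{equation}\label{eq:tele}
\sum_{t=1}^K\dim U_t=\dim U_{[K]}+\sum_{W\ \mathrm{dyadic}}\dim(U_{W^-}\cap U_{W^+}).
\end{equation}
Let $n_e\ge1$. A binary tree with $n_e$ leaves has $n_e-1$ branching nodes. So exactly $n_e-1$ dyadic windows contain a good window for $e$ in each half. The vector $\nabla w_e$ lies in $U_{W^-}\cap U_{W^+}$ for each of them, and it also lies in $U_{[K]}$.

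Each space on the right of \eqref{eq:tele} has dimension at least the number of vectors $\nabla w_e$ that it contains. The cost is therefore at least $\sum_en_e$, and \eqref{eq:ne} completes the proof. \qed

\begin{proof}[Proof of Remark~\ref{rem:shared}]
Choose the weight parameters algebraically independent. Edges that leave one node carry different parameters, so \eqref{eq:gen} holds. This is all that Steps~1 and~2 require of the data. In the argument above, keep for each parameter one edge with the largest $\gamma_e$. The gradients of the kept weights are independent, and the kept edges carry at least $1/\nu$ of $\sum_e\gamma_e$.
\end{proof}

\subsection{The Lower Bound in Theorem~\ref{thm:grad}}

Let $o$ be the output, and let the weights be algebraically independent. Let $e=(u,u')$ be an edge with $u'\ne o$. We claim that $\nabla w_e\in V_p(I,J)$ whenever each of $I$ and $J$ contains an input that leads to $u$. Here $V_p$ refers to $\cT=\nabla_xf$.

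Call a node live if an input in $I$ leads to it. Steps~1 and~2 apply to the network for $f$. Fix an input $j\in J$ that leads to $u$, write $\partial$ for $\partial/\partial x_j$, and let $\dot p\perp V_p(I,J)$. Up to a term that does not depend on $d$,
\[
\partial f=\sum_vw_{vo}\,z_v(1-z_v)\,\partial s_v ,
\]
where $v$ ranges over the live logistic nodes with $(v,o)\in E$. The derivative of $\partial f$ in the direction $\dot p$ vanishes for all $d$. Hence
\[
\sum_vz_v(1-z_v)\Big[w_{vo}(1-2z_v)\,\dot s_v\,\partial s_v+\dot w_{vo}\,\partial s_v+w_{vo}\,\partial\dot s_v\Big]
\]
is constant in $d$.

The functions $\dot s_v$, $\partial s_v$ and $\partial\dot s_v$ are polynomials in the values of the live nodes that precede $v$. The last nonzero summand would be divisible by $z_v$, while no earlier summand involves $z_v$. By Step~1, every summand therefore vanishes. The coefficient of $z_v^3$ then gives $\dot s_v\,\partial s_v\equiv0$.

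If $j$ leads to $v$, then $\partial s_v$ is a nonzero analytic function of the state, since it is positive when all weights are positive. We may thus choose the input in the box of Lemma~\ref{lem:sub} so that, in addition, none of these finitely many functions vanishes at any of $p^0,\dots,p^K$. The claim is needed only at these states. There, $\partial s_v\not\equiv0$, and so $\dot s_v\equiv0$.

The node $u'$ leads to some logistic node $v$ with $(v,o)\in E$. This node is live and $j$ leads to it. Hence $\dot s_v\equiv0$, and Step~2 gives $\dot w_e=0$. This proves the claim.

Now repeat the preceding subsection with $\gamma_e=\alpha_e$, calling a window good for $e$ if both halves use an input that leads to $u$. We obtain
\[
\fC(\nabla_xf)\ge\frac{S}{11m},\qquad S:=\sum_{e\text{ not entering }o}\alpha_e .
\]
Edges from inputs to $o$ contribute at most $m$ to $\sum_{e\in E}\alpha_e$. For a hidden node $v$, the number $\alpha_{(v,o)}$ is at most the sum of $\alpha_e$ over the edges that enter $v$. Hence $\sum_{e\in E}\alpha_e\le m+2S$. Together with $\fC\ge1$, this proves the lower bound. \qed

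\end{document}
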